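# When Can Common Shocks Be Removed from Heterogeneous Trends? Curvature and Minimax Rates in Climate Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ stations over $T$ years. Each has its own nonparametric trend and its own unknown response to latent common factors. With linear responses, no number of stations suffices to remove the factors from the trend estimates. We show that curvature of the responses makes removal possible, even when the factors drift. For curvature of size $\kappa$ and $T\lesssim N\le T^2$, the minimax rate for the average trend is $\min\{1,(TN_*)^{-2/5}\}$, where $N_*=NT\kappa^4/(1+T\kappa^2)$. For fixed curvature this is $(NT)^{-2/5}$, the rate with observed factors. At the optimal bandwidth, the change at a single station can be estimated as if the common component were known if and only if $N_*\to\infty$. A closed-form estimator attains these bounds without knowledge of $\kappa$, and a dependent wild bootstrap gives valid station-level inference.

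*Keywords:* Identification; Minimax rate; Nonlinear factor model; Time trend

*JEL classification:* C14, C23, Q54

## 1 Introduction

Station records mix slow local change with weather that strikes a whole region at once. A main attraction of panel methods is that many stations might let us take this common weather out. Gao, Linton & Peng (2022), hereafter GLP, give each station and season a smooth trend and represent common weather by a term $\gamma_i^\top f_t$. They state a limit distribution for the estimated trends in which the factors do not appear. This paper determines when such a conclusion is attainable.

Fix a season; each season can be treated as a separate annual panel. We consider

$$y_{it}=m_i(\tau_t)+\psi_i(f_t)+\varepsilon_{it},\qquad \tau_t=t/T,\quad i\in[N],\ t\in[T],\tag{1.1}$$

where $f_t\in\mathbb R^d$ is latent, and the trends $m_i$ and responses $\psi_i$ are unknown. GLP take $\psi_i$ to be linear. For fixed $0\le\tau_-<\tau_+\le1$, the targets are their local and overall changes,

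$$\Delta_i=m_i(\tau_+)-m_i(\tau_-),\qquad \bar\Delta=N^{-1}\sum_i\Delta_i .$$

We let the law of $f_t$ drift. A warming record may then reflect either a trend or more frequent warm weather patterns. Climatologists separate the two using observed circulation data (Deser et al. 2016). Here only $y_{it}$ is observed.

The related literature has three strands. Robinson (2012) and Chen et al. (2012) study a trend shared by all units. In the linear factor models of Pesaran (2006) and Bai (2009), low-rank regressors such as functions of time cause a known identification problem (Moon & Weidner 2018). Nonlinear factor structures are treated by Freeman & Weidner (2023), Feng (2023), Maschmann & Westerlund (2025) and Freeman & Kristensen (2026). Their regression results require idiosyncratic variation in the regressors, and a function of time has none. To our knowledge, no earlier result separates unrestricted unit-specific trends from drifting latent factors.

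We make three contributions. First, we show that the trends are identified exactly up to the directions in which all responses are flat. Second, we find the minimax rate for $\bar\Delta$ at every curvature $\kappa\in[0,1]$. It is governed by the effective number of stations

$$N_*=\frac{NT\kappa^4}{1+T\kappa^2}.\tag{1.2}$$

For $N\asymp T$ and fixed curvature, the rate is $T^{-4/5}$. With linear responses it is $T^{-2/5}$ for independent Gaussian factors, and consistency is impossible if the factors may drift. Third, we prove that $N_*\to\infty$ is necessary and sufficient for removing the factors from a station's estimate at the optimal bandwidth. The errors may be dependent in both dimensions.

Several ingredients are borrowed. Cross-sectional averages as factor proxies are due to Pesaran (2006), and Maschmann & Westerlund (2025) combine them with sieves. That nonlinearity separates horizontal from vertical shifts is familiar from shape-invariant regression with observed covariates (Härdle & Marron 1990, Blundell et al. 2007). Equation (2.3) below is a form of the optical flow equation (Lucas & Kanade 1981). We also use split-sample instruments (Angrist & Krueger 1995) and marginal integration (Linton & Nielsen 1995). A ratio like that in (1.2) occurs in spiked covariance models (Birnbaum et al. 2013).

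Section 2 gives the method and results, Section 3 an example, and Section 4 concludes. Proofs are in the appendix.

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|v\|_N^2=N^{-1}\sum_i|v_i|^2$. The norm $\|\phi\|_k$ is the largest supremum norm of a derivative of order at most $k$, and $\|\phi\|_{k,\mathcal K}$ restricts it to $\mathcal K$. The Moore–Penrose inverse is $G^+$, and w.p.a.1 means with probability approaching one. Models may change with $T$, while $d$ and the constant $M$ stay fixed. Local linear fits use the Epanechnikov kernel.

## 2 Estimation Method and Theory

**Remark 2.1.** Least squares does not remove linear factors. Criterion (2.5) of GLP amounts to minimising $|Y-XB-F\Lambda^\top|^2$, where $Y$ and $X$ are the kernel-weighted data and time regressors. It is unchanged when $(B,F)$ becomes $(B-C\Lambda^\top,F+XC)$.

With $M_X=I-XX^+$, the criterion is at least $|M_XY-M_XF\Lambda^\top|^2$, with equality if $B=X^+Y$ and $F=M_XF$. Hence the station-by-station local linear fit is a global minimiser. Its error contains a kernel average of $\gamma_i^\top f_t$, so Theorem 2.1 of that working paper cannot hold for every minimiser.

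Let $w_i\in\mathbb R^d$ be known weights with first entry one and $N^{-1}\sum_iw_iw_i^\top=I_d$. Suppose that $f\mapsto N^{-1}\sum_iw_i\psi_i(f)$ is invertible. For $d=1$, this requires a monotone mean response. After moving levels into $\psi_i$ and relabelling the factors, we have

$$m_i(0)=0,\qquad N^{-1}\sum_iw_i\psi_i(x)=x.\tag{2.1}$$

Let $a_t$, $g$ and $\eta_t$ be the averages over $i$ of $w_iy_{it}$, $w_im_i$ and $w_i\varepsilon_{it}$. The first entry $g_1$ is the average trend, and $a_t=g(\tau_t)+f_t+\eta_t$. Thus

$$y_{it}=r_i(a_t-\eta_t,\tau_t)+\varepsilon_{it},\qquad r_i(x,\tau)=m_i(\tau)+\psi_i(x-g(\tau)).\tag{2.2}$$

Since $\eta_t$ is small, $r_i$ is nearly a regression function of observables. It does not involve the law of the factors. With $\nabla$ acting on $x$,

$$\partial_\tau\nabla r_i(x,\tau)=-\nabla^2r_i(x,\tau)\,g'(\tau).\tag{2.3}$$

In words, once the trend has risen, a given average reading corresponds to colder weather. If loadings depend on the weather, the loadings at that reading change, and this reveals the trend.

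**Proposition 2.1.** *Let $\mathcal L=\{u:\nabla^2\psi_i(x)u=0\text{ for all }i,x\}$. Two $C^2$ systems $(m_i,\psi_i)$ and $(\tilde m_i,\tilde\psi_i)$ obeying (2.1) have the same surfaces $r_i$ if and only if $\tilde\psi_i=\psi_i$ and $\tilde m_i(\tau)=m_i(\tau)+\nabla\psi_i(0)^\top u(\tau)$ for a path $u$ in $\mathcal L$.*

To use (2.3), divide $[-1,1]^d$ into $P^d$ equal cubes. Let $\omega_j$ be a smooth probability density supported in the interior of cube $j$. Stacking over $j$, define

$$\mathcal S\phi=P^{-d/2}\Big(\int\nabla\phi\,\omega_j\Big)_j,\qquad \mathcal H\phi=P^{-d/2}\Big(\int\nabla^2\phi\,\omega_j\Big)_j .$$

The first is a vector and the second has $d$ columns. Let $s(\tau)$ and $H(\tau)$ stack $\mathcal Sr_i(\cdot,\tau)$ and $\mathcal Hr_i(\cdot,\tau)$ over $i$. Then $s'=-Hg'$. We solve this equation with instruments, using fixed tuning constants $P$, $q_0$ and $\theta$.

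**Step 1 (block regressions).** Form $L=\lfloor T/n\rfloor$ consecutive blocks $I_l$ of length $n=\lceil T^{1/5}\rceil$, with rescaled centres $\bar\tau_l$. Put $\sigma_t=T(\tau_t-\bar\tau_l)/n$ for $t\in I_l$, and $\pi(x)=\prod_{j\le d}(1-x_j^2)_+$.

Given a degree $q$ and radius $\rho$, fit $Q_0(a_t)+\sigma_tQ_1(a_t)$ to $y_{it}$ on $I_l$ by least squares with weights $\pi(a_t/\rho)$. Here $Q_0,Q_1$ are polynomials of degree at most $q$. Call the fitted $Q_0$ $\hat r_{il}$, and let $\hat s_l,\hat H_l$ stack $\mathcal S\hat r_{il},\mathcal H\hat r_{il}$. Blocks with $l\equiv1\pmod 4$ are *pilot* blocks, and those with $l\equiv3\pmod 4$ are *main* blocks.

**Step 2 (instruments).** Take $\rho=1$ and $q=q_0$, and divide $[0,1]$ into $P$ equal periods. Let $Z_p$ average $\hat H_l$ over the pilot blocks centred in period $p$, and set $Z=(Z_1,\dots,Z_P)$. Define $\tilde Z$ likewise from the main blocks.

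Insert $\hat\kappa^2=|\operatorname{tr}(Z^\top\tilde Z)|/N$ into (1.2) to obtain $\hat N_*$. Let $h$ be the largest of $2^{-1},2^{-2},\dots$ not exceeding $(T\hat N_*)^{-1/5}$.

**Step 3 (average trend).** Take $\rho=1$ and $q=\lceil h^{-\theta}\rceil$. Let $\hat\phi_j$ and $\hat G_j$ be local linear fits at $jh$, with bandwidth $h$, to $Z^\top\hat s_l/N$ and $Z^\top\hat H_l/N$ over the main blocks. Set $\hat g(0)=0$ and

$$\hat g((j+1)h)=\hat g(jh)-\{(\hat G_j+\hat G_{j+1})/2\}^+(\hat\phi_{j+1}-\hat\phi_j),\tag{2.4}$$

and interpolate linearly.

**Step 4 (station trends).** Take $\rho=\log\log T$ and $q=\lceil T^\theta\rceil$, and put

$$\hat f_t=a_t-\hat g(\tau_t),\qquad \hat\psi_i(x)=L^{-1}\sum_{l\le L}\hat r_{il}(x+\hat g(\bar\tau_l)).$$

Let $\hat m_i$ be the local linear fit to $y_{it}-\hat\psi_i(\hat f_t)$ with bandwidth $b$ and additional weights $\pi_t=\pi(2a_t/\rho)$. Set $\hat\Delta_i=\hat m_i(\tau_+)-\hat m_i(\tau_-)$.

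### 2.1 Asymptotic Theory

**Assumption 1.** The normalisation (2.1) holds, and for some $\kappa\in[0,1]$:

1. $B_i=\|m_i\|_2+\|\nabla\psi_i\|_1$ satisfies $N^{-1}\sum_iB_i^2\le M^2$.
2. $\kappa_i=\|\nabla^2\psi_i\|_\beta$ satisfies $N^{-1}\sum_i\kappa_i^2\le M^2\kappa^2$.
3. $N^{-1}\sum_i\int_{[-1,1]^d}|\nabla^2r_i(x,\tau)u|^2dx\ge\kappa^2/M$ for every $\tau$ and unit vector $u$.

**Assumption 2.**

1. The factors are adapted to a filtration $\mathcal F_t$, and $E|f_t|\le M$. For some predictable $\mu_t$, the density of $f_t-\mu_t$ given $\mathcal F_{t-1}$ is at least $M^{-1}e^{-M|x|^2}$. W.p.a.1, the average of $|\mu_t|$ over every run of at least $T^{1/10}$ dates is at most $M$.
2. The errors are centred and independent of $\mathcal F_T$. For all constants $c_{it}$, $E(\sum c_{it}\varepsilon_{it})^4\le M(\sum c_{it}^2)^2$. The vector process $(\varepsilon_{1t},\dots,\varepsilon_{Nt})$ has absolute regularity coefficient at most $N^Me^{-j/M}$ at lag $j$.
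3. $T/M\le N\le T^2$.

The trends need only two derivatives and may be related to the responses in any way. The factors need be neither stationary nor mixing. For instance, $\mu_t$ may be any bounded predictable process, including one that cancels the average trend. Assumption 2.2 covers the errors in the simulations of GLP.

Throughout, $\theta$ is small and the integer $\beta$ is large, both depending only on $d$. The integers $P$ and then $q_0$ are sufficiently large in terms of $(d,M)$. None of these depends on $\kappa$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold and $TN_*\to\infty$. Then $\hat N_*\asymp N_*$ w.p.a.1, and $\sup_\tau|\hat g(\tau)-g(\tau)|=o_P(1)$. For every nonrandom sequence of probability measures $\nu$ on $[0,1]$,*

$$\int|\hat g-g|^2d\nu=O_P\big((TN_*)^{-4/5}\big).$$

*In particular, $\hat g_1(\tau_+)-\hat g_1(\tau_-)=\bar\Delta+O_P((TN_*)^{-2/5})$.*

Call station $i$ *regular* if $B_i+\kappa_i\le M$. Let $\varpi_t$ be the difference of the ordinary local linear weights at $\tau_+$ and $\tau_-$ with bandwidth $b$. An oracle who knew the common component would use

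$$\Delta_i^{\rm or}=\sum_t\varpi_t\{y_{it}-\psi_i(f_t)\}.$$

**Theorem 2.2.** *Under the conditions of Theorem 2.1, let station $i$ be regular and $T^{-1/3}\le b\le MT^{-1/5}$. Then*

$$\hat\Delta_i-\Delta_i^{\rm or}=O_P\big((TN_*)^{-2/5}\big)+o_P\big((Tb)^{-1/2}\big).$$

*In particular, $\sqrt{Tb}\,(\hat\Delta_i-\Delta_i^{\rm or})\to_P0$ whenever $N_*\to\infty$.*

### 2.2 Bootstrap Inference

Like GLP, we use the dependent wild bootstrap of Shao (2010). For $|\tau_t-\tau_\pm|\le b$, set $\hat\varepsilon_t=\pi_t\{y_{it}-\hat\psi_i(\hat f_t)-\hat m_i(\tau_\pm)\}$. Draw centred Gaussian $\xi_t$ with covariances $(1-|t-s|/\ell)_+$, and let $D^*=\sum_t\varpi_t\hat\varepsilon_t\xi_t$.

**Corollary 2.1.** *In Theorem 2.2, suppose $N_*\to\infty$, $Tb^5\to0$, and the integer $\ell\le T^{1/5}$ diverges. Let $\{\varepsilon_{it}\}_t$ come from a fixed stationary, geometrically strong mixing sequence with six moments and long-run variance $\Omega>0$. Then*

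$$\frac{\hat\Delta_i-\Delta_i}{(\Omega\sum_t\varpi_t^2)^{1/2}}\to_DN(0,1),\qquad \sup_x\big|{\Pr}^*(D^*\le x)-\Pr(\hat\Delta_i-\Delta_i\le x)\big|\to_P0 .$$

### 2.3 Lower Bounds

Some station has $|w_i|^2\le d$; label it 1. Let $\mathcal P(\kappa)$ contain the models satisfying Assumption 1 in which station 1 is regular, the errors are i.i.d. $N(0,1)$, and the factors are independent $N(\mu_t,I_d)$ with nonrandom $|\mu_t|\le1$. Errors and factors are independent. Let $\mathcal P_0(\kappa)$ be the subclass with $\mu_t=0$. For large $M$, these models satisfy Assumptions 2.1 and 2.2.

**Theorem 2.3.** *Let $M$ be sufficiently large and $N,T\to\infty$. Let $\Delta$ be either $\bar\Delta$ or $\Delta_1$. In each part below there is $c>0$ such that, for every estimator $\check\Delta$:*

1. *$\liminf\sup_{\mathcal P(\kappa)}\Pr\big(|\check\Delta-\Delta|\ge c\min\{1,(TN_*)^{-2/5}\}\big)\ge1/4$.*
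2. *$\liminf\sup_{\mathcal P_0(\kappa)}\Pr\big(|\check\Delta-\Delta|\ge c\{T(1+N_*)\}^{-2/5}\big)\ge1/4$.*
3. *If $N_*=O(1)$ and $b\asymp T^{-1/5}$, then $\liminf\sup_{\mathcal P_0(\kappa)}\Pr\big(\sqrt{Tb}\,|\check\Delta-\Delta_1^{\rm or}|\ge c\big)\ge1/4$.*

Part 1 matches Theorem 2.1 with no logarithmic gap. Part 2 shows that knowing the factor law does not improve the rate when $N_*\ge1$. When $N_*<1$, smoothing $a_t$ attains that bound for $\bar\Delta$. Part 3 is the converse of Theorem 2.2, and with $\kappa=0$ it applies to every estimator in the linear model.

Together with the usual $T^{-2/5}$ bound (Stone 1980), these results also give the minimax rate for one station. It is $\{T\min(1,N_*)\}^{-2/5}$ when $TN_*\to\infty$.

### 2.4 Further Discussions

Identification rests on additivity in (1.1) and on responses that do not change over time. If $\psi_i$ could vary freely with $\tau$, it would absorb $m_i$. We also take $d$ and suitable weights as known, and we have not minimised the smoothness order $\beta$. The upper bounds are proved only in the range of Assumption 2.3.

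We do not derive a limit law for $\hat g$. By Theorem 2.1, an interval for $\bar\Delta$ with half-length $C_T(T\hat N_*)^{-2/5}$ has coverage tending to one for any $C_T\to\infty$.

## 3 An Example

GLP find one factor in each of their data sets. Take $d=1$, $w_i=1$ and

$$\psi_i(f)=\gamma_if+\kappa\lambda_i\log(1+e^f),$$

where the bounded coefficients $\gamma_i$ and $\lambda_i$ have averages one and zero, and $\|\lambda\|_N=1$. Station $i$ has loading $\gamma_i$ in a severe cold wave and $\gamma_i+\kappa\lambda_i$ in a severe heat wave. Assumption 1 holds for uniformly bounded $C^2$ trends. Table 1 evaluates our results over the corresponding class.

**Table 1: The case $N=T$ and $\kappa=T^{-\alpha}$, with drifting factors**

| Curvature | Minimax rate for $\bar\Delta$ | Oracle attainable at $b\asymp T^{-1/5}$ |
|---|---|---|
| $0\le\alpha<1/2$ | $T^{-4(1-\alpha)/5}$ | Yes |
| $1/2\le\alpha<3/4$ | $T^{-2(3-4\alpha)/5}$ | No |
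| $\alpha\ge3/4$, or $\kappa=0$ | No consistent estimator | No |

Thus the nonlinear term can account for a vanishing share of the variance and still allow the whole common component to be removed.

## 4 Conclusion

Whether common shocks can be removed from heterogeneous trends depends on the curvature of the responses, through the single number $N_*$. With drifting factors, consistency is possible exactly when $TN_*\to\infty$. The oracle property at the optimal bandwidth is attainable exactly when $N_*\to\infty$. Efficient constants, panels with $N$ much smaller than $T$, and finite-sample performance remain to be studied.

## Appendix

Constants $c,C$ may change between lines. The exponent $A\ge1$ depends only on $d$ and is increased finitely many times. With its final value, take $\theta=1/(40A)$ and $k:=\beta-d\ge2/\theta$.

The block regressions fall into two cases:

- *Case I:* $\rho=1$ and $2\le q\le2T^\theta$.
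- *Case II:* $\rho=\log\log T$ and $q=\lceil T^\theta\rceil$. Here any factor $e^{C\rho^2}$ is eventually at most $q$.

### A.1 Preliminary Lemmas

Let $X(x,\sigma)$ be an orthonormal basis of the polynomials $Q_0(x)+\sigma Q_1(x)$ on $\mathcal D=[-1,1]^d\times[-\frac12,\frac12]$ with weight $\pi(x)$. The polynomial growth of Jacobi polynomials and Markov's inequality for derivatives bound $X$ and its first derivatives by $q^A$ on $\mathcal D$. For $t\in I_l$, put

$$X_t=X(a_t/\rho,\sigma_t),\quad \Gamma_l=\frac1n\sum_{t\in I_l}\pi(a_t/\rho)X_tX_t^\top,\quad \Lambda_t=\frac{\pi(a_t/\rho)}n\Gamma_l^{-1}X_t .$$

Then $\hat r_{il}(x)=X(x/\rho,0)^\top\sum_{I_l}\Lambda_ty_{it}$. Since $\pi^2\le\pi$,

$$\sum_{I_l}\Lambda_t\Lambda_t^\top\le n^{-1}\Gamma_l^{-1}.\tag{A.1}$$

A superscript $0$ means that $a_t$ is replaced by $a_t^0=f_t+g(\tau_t)$. Let $\mathcal G_l=\{\max_{I_l}|\eta_t|\le T^{-1/5}\}$. As $E|\eta_t|^4\le CN^{-2}$, all the $\mathcal G_l$ hold simultaneously w.p.a.1.

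**Lemma A.1.** *There is $\varsigma=e^{-C\rho^2}$, with $C$ independent of $q$, such that w.p.a.1 $\Gamma_l^0\ge2\varsigma I$ for all $l$. On this event and $\mathcal G_l$,*

$$\Gamma_l\ge\varsigma I,\qquad|\Lambda_t|\le Cq^A/n,\qquad\sum_{I_l}|\Lambda_t-\Lambda_t^0|^2\le Cq^An^{-2}\sum_{I_l}|\eta_t|^2 .$$

Moment bounds for the block regressions are conditional on factors in this event. For $v\in\mathbb R^N$, a superscript $v$ denotes the combination $N^{-1}\sum_iv_i(\cdot)_i$. Station $i$ is obtained by taking $v$ to be $N$ times the $i$th unit vector, so that $\|v\|_N=\sqrt N$. Let $\mathcal K$ be the centred cube of half-side $\rho+\sup|g|$, and set

$$\Theta^v=T^{-8/5}N^{-1}\sum_i|v_i|B_i+q^{-k}\|\nabla^2\psi^v\|_{k,\mathcal K}.$$

**Lemma A.2.** *For nonrandom $v$, on $\mathcal G_l$ and for $x\in[-\rho,\rho]^d$,*

$$\hat r_l^v(x)=r^v(x,\bar\tau_l)+\delta_l^v(x)+X(x/\rho,0)^\top(U_l^v+V_l^v),$$

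*where every term is linear in $v$, and the following hold.*

1. *In Case I, for $|\alpha|\le2$, we have $|\int\delta_l^v\,\partial^\alpha\omega_j|\le C\Theta^v$ and $|\int X(x,0)\,\partial^\alpha\omega_j|\le C$, with $C$ independent of $q$. In Case II, $\sup|\delta_l^v|\le Cq^A\Theta^v$.*
2. *For nonrandom $u_l$, $E(\sum_lu_l^\top U_l^v)^2\le C\|v\|_N^2\sum_l|u_l|^2/(\varsigma Nn)$.*
3. *$E|V_l^v|^21_{\mathcal G_l}\le Cq^A\|v\|_N^2/N^2$.*

Steps 2 and 3 use only odd-numbered blocks. The joint law of separated blocks differs from the product of their marginals, in total variation, by at most their number times the absolute regularity coefficient of the gap (Yu 1994). Here this is at most $LN^Me^{-n/M}\to0$. For Lemma A.3 and Theorem 2.1, we may therefore take the pilot errors to be independent of the main errors.

An *entry vector* $z\in\mathbb R^N$ of $Z$ is obtained by fixing one position in the submatrix for station $i$ and letting $i$ vary. There are finitely many entry vectors.

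**Lemma A.3.** *If $TN_*\to\infty$, there is an event $\mathcal E$ of probability tending to one, determined by the factors and pilot errors, such that:*

1. *$E\|Z\|_N^21_{\mathcal E}\le C(\kappa^2+T^{-1})=C\kappa^4N/N_*$.*
2. *On $\mathcal E$, $\|\nabla^2\psi^z\|_{k,\mathcal K}\le C\kappa^2$ for every entry vector $z$.*
3. *On $\mathcal E$, $N^{-1}u^\top Z_p^\top H(\tau)u\ge c\kappa^2$ for all unit $u$, all $p$, and $\tau$ in period $p$.*

*Moreover, $c\kappa^2\le\hat\kappa^2\le C\kappa^2$ w.p.a.1.*

**Lemma A.4.** *Let $\Phi$ have bounded derivatives of orders one to three on the ball $|u|\le\sup|g|$. Put $\phi(\tau)=\Phi(g(\tau))$ and $G(\tau)=-\nabla\Phi(g(\tau))$, and suppose $G^\top G\ge cI_d$. Let $e_j=|\hat\phi_j-\phi(jh)|+|\hat G_j-G(jh)|$. If $h$ and $\max_je_j$ are small enough, the recursion (2.4) satisfies, for every $J\le1/h$,*

$$|\hat g(Jh)-g(Jh)|\le C\Big(e_0+e_J+h\sum_je_j+\sum_je_j^2+h^2\Big).$$

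### A.2 Proofs

**Proof of Proposition 2.1.** If $u\in\mathcal L$, then $\nabla\psi_i(x)^\top u$ is constant in $x$. Hence

$$\psi_i(x+u)=\psi_i(x)+\nabla\psi_i(0)^\top u.\tag{A.2}$$

Suppose the surfaces agree. Setting $\tau=0$ gives $\tilde\psi_i=\psi_i$. By (2.3), $\tilde g'-g'\in\mathcal L$, so $u=\tilde g-g$ lies in $\mathcal L$. Now (A.2) gives the formula for $\tilde m_i$.

Conversely, that formula and (2.1) give $\tilde g=g+u$, and (A.2) shows that the surfaces agree. ■

**Proof of Lemma A.1.** For a unit vector $u$, the function $\pi(u^\top X)^2$ has integral one and Lipschitz constant at most $q^A$. Partition $\mathcal D$ into cubes of side $\epsilon\ge q^{-A}$, small enough that the lower Riemann sum is at least $1/2$ for every $u$.

Fix a block and a cell. The dates whose $\sigma_t$ falls in the cell's time interval form a run of length at least $n\epsilon/2\ge T^{1/10}$. On the event in Assumption 2.1, at least half of them have $|\mu_t|\le2M$. The conditional probabilities $p_t$ that $(a_t^0/\rho,\sigma_t)$ falls in the cell therefore sum to at least

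$$x=n\epsilon^{d+1}e^{-C\rho^2}/4\ge T^{1/10}.$$

Let $1_t$ be the corresponding indicators. Since $\exp\{-\sum1_t+(1-e^{-1})\sum p_t\}$ is a supermartingale,

$$\Pr\Big(\sum1_t\le x/2,\ \sum p_t\ge x\Big)\le e^{-x/8}.$$

By a union bound, w.p.a.1 every cell in every block receives at least $x/2$ points. Then $u^\top\Gamma_l^0u\ge e^{-C\rho^2}/16$, which proves the first claim.

On $\mathcal G_l$, Lipschitz continuity gives $|\Gamma_l-\Gamma_l^0|\le q^An^{-1}\sum_{I_l}|\eta_t|\le\varsigma$. This bounds $\Gamma_l^{-1}$ and $\Lambda_t$. The identity for a difference of inverses then gives

$$|\Lambda_t-\Lambda_t^0|\le Cq^An^{-1}\Big(|\eta_t|+n^{-1}\sum_{s\in I_l}|\eta_s|\Big).$$

Squaring and summing completes the proof. ■

**Proof of Lemma A.2.** By (2.2) and Taylor's theorem,

$$y_t^v=r^v(a_t,\tau_t)+\zeta_t+R_t,\qquad\zeta_t=\varepsilon_t^v-\nabla\psi^v(f_t)^\top\eta_t,\qquad|R_t|\le C\|v\|_N|\eta_t|^2 .$$

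Let $\delta_l^v$ be the error of the fit to the first term, and put

$$U_l^v=\sum_{I_l}\Lambda_t^0\zeta_t,\qquad V_l^v=\sum_{I_l}\{(\Lambda_t-\Lambda_t^0)\zeta_t+\Lambda_tR_t\}.$$

(1) Linearise $r^v$ in $\tau$ about $\bar\tau_l$. The remainder on the block is at most $C(n/T)^2N^{-1}\sum_i|v_i|B_i$. Up to affine functions, both $r^v(\cdot,\bar\tau_l)$ and $\partial_\tau r^v(\cdot,\bar\tau_l)$ have $C^k$ norm at most $C\rho^2\|\nabla^2\psi^v\|_{k,\mathcal K}$ on $[-\rho,\rho]^d$.

By Jackson's theorem, a function on this cube is within $C(\rho/q)^k$ times its $C^k$ norm of a polynomial of degree $q$. So $r^v$ is uniformly within $C\rho^{k+2}\Theta^v$ of an element of the regressor span. The fit reproduces that element. By (A.1) and Cauchy–Schwarz, the residual changes the coefficient vector by at most $C\varsigma^{-1/2}\rho^{k+2}\Theta^v$. This gives Case II.

For Case I, note that $\int\pi(x)\{u^\top X(x,0)\}^2dx\le|u|^2$. Hence

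$$\Big|\int X(x,0)\,\partial^\alpha\omega_j\Big|^2\le\int(\partial^\alpha\omega_j)^2/\pi\le C,$$

and both claims follow.

(2) For $t\in I_l$, the coefficient of $\varepsilon_{it}$ in $\sum_lu_l^\top U_l^v$ is $N^{-1}(u_l^\top\Lambda_t^0)\{v_i-\nabla\psi^v(f_t)^\top w_i\}$. Sum the squares using (A.1) for $\Lambda_t^0$ and $|\nabla\psi^v|\le C\|v\|_N$. Then apply Assumption 2.2.

(3) By Lemma A.1 and Cauchy–Schwarz,

$$|V_l^v|\le Cq^A\Big\{\Big(\frac1n\sum|\eta_t|^2\Big)^{1/2}\Big(\frac1n\sum\zeta_t^2\Big)^{1/2}+\frac{\|v\|_N}n\sum|\eta_t|^2\Big\}.$$

Now use $E|\eta_t|^4\le C/N^2$ and $E\zeta_t^4\le C\|v\|_N^4/N^2$. ■

**Proof of Lemma A.3.** Since $TN_*\le NT\kappa^2$ and $T/M\le N\le T^2$,

$$T^{-8/5}+N^{-1}\le C(NT)^{-1/2}=o(\kappa).\tag{A.3}$$

On cube $j$, $\nabla^2r_i$ differs from its $\omega_j$-average by at most $C\kappa_i/P$. Assumption 1 therefore gives, for unit $u$,

$$\|H(\tau)u\|_N\ge(2^dM)^{-1/2}\kappa-C\kappa/P.$$

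It also gives $\|H(\tau)\|_N\le C\kappa$ and $\|H(\tau)-H(\tau')\|_N\le C\kappa|\tau-\tau'|$. These constants do not depend on $P$. We can thus fix $P$ so that

$$N^{-1}u^\top H(\tau')^\top H(\tau)u\ge2c\kappa^2\quad\text{whenever }|\tau-\tau'|\le1/P.\tag{A.4}$$

Integration by parts expresses $\mathcal S$ and $\mathcal H$ through the functionals in Lemma A.2.1. Write $Z_p=\bar H_p+F_p+E_p$, where $\bar H_p$ averages the true $H(\bar\tau_l)$, $F_p$ comes from the $\delta_l$, and $E_p$ from $U_l+V_l$. Work on the intersection of the pilot events $\mathcal G_l$.

Applying Lemma A.2.1 station by station gives

$$\|F_p\|_N\le C\kappa q_0^{-k}+o(\kappa),$$

with $C$ independent of $q_0$. Each period contains of order $T/n$ pilot blocks. So Lemmas A.2.2 and A.2.3 and (A.3) give, for nonrandom $v$,

$$E|E_p^v|^2\le C(q_0)\|v\|_N^2/(NT).\tag{A.5}$$

Applied to single stations, this yields $E\|E_p\|_N^2\le C/T$, which proves part 1.

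Next take $v_i=\partial^\alpha\psi_i(x)$ in (A.5), with $2\le|\alpha|\le\beta+2$, so that $\|v\|_N\le C\kappa$. Integrate over $x\in\mathcal K$ and use the Sobolev embedding $W^{\beta,2}(\mathcal K)\subset C^k(\mathcal K)$. For every entry vector $z$ of $E_p$,

$$\|\nabla^2\psi^z\|_{k,\mathcal K}=O_P\big(\kappa(NT)^{-1/2}\big)=o_P(\kappa^2).\tag{A.6}$$

For $\bar H_p+F_p$, Cauchy–Schwarz gives the bound $C\kappa^2$. This proves part 2, with a constant independent of $q_0$.

By (A.6), $N^{-1}E_p^\top H(\tau)=o_P(\kappa^2)$ uniformly in $\tau$. Also $|N^{-1}F_p^\top H(\tau)|\le C\kappa^2q_0^{-k}+o(\kappa^2)$. With (A.4), this proves part 3 for large $q_0$.

Finally, condition on the pilot errors and apply Lemma A.2 to the main blocks, with $v$ an entry vector of $Z$. The matrix $N^{-1}Z_p^\top\tilde Z_p$ differs from the average of $N^{-1}Z_p^\top H(\bar\tau_l)$ over period $p$ by at most

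$$C\kappa^2q_0^{-k}+O_P\big(\|Z\|_N(NT)^{-1/2}\big).$$

By part 1, the last term is $O_P(\kappa^2(TN_*)^{-1/2})$. Parts 2 and 3 now give the bounds on $\hat\kappa^2$ for large $q_0$. ■

**Proof of Lemma A.4.** Put $x_j=g((j+1)h)-g(jh)=O(h)$ and $u_j=\hat\phi_j-\phi(jh)$. Let $\bar G_j$ be the average of $G(jh)$ and $G((j+1)h)$, and let $\tilde G_j=(\hat G_j+\hat G_{j+1})/2$. The singular values of both are bounded away from zero. The trapezoidal rule along the segment from $g(jh)$ to $g((j+1)h)$ gives

$$\phi((j+1)h)-\phi(jh)=-\bar G_jx_j+O(h^3).$$

The error in the $j$th increment of (2.4) is therefore

$$-\tilde G_j^+\{u_{j+1}-u_j+(\tilde G_j-\bar G_j)x_j+O(h^3)\}.$$

The pseudoinverse is Lipschitz on these matrices, so this equals

$$-\bar G_j^+(u_{j+1}-u_j)+O\big(e_j^2+e_{j+1}^2+h(e_j+e_{j+1})+h^3\big).$$

Sum over $j<J$. Since $\bar G_j^+-\bar G_{j-1}^+=O(h)$, summation by parts bounds the sum of the leading terms by $C(e_0+e_J+h\sum_je_j)$. ■

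**Proof of Theorem 2.1.** Lemma A.3 gives $\hat N_*\asymp N_*$. So w.p.a.1, $h$ is one of a bounded number of nonrandom values of order $(TN_*)^{-1/5}$, and it suffices to treat each separately. For such a value, $h\to0$ and $h\ge cT^{-3/5}\gg n/T$.

Let $S(u)$ stack $\mathcal S\psi_i(\cdot-u)$, and put $\Phi(u)=Z^\top S(u)/(N\kappa^2)$. Then $\phi=Z^\top s/(N\kappa^2)$ and $G=Z^\top H/(N\kappa^2)$. By parts 2 and 3 of Lemma A.3, the conditions of Lemma A.4 hold on $\mathcal E$, and $\phi''$ and $G''$ are bounded. Divide $\hat\phi_j$ and $\hat G_j$ by $\kappa^2$, which leaves (2.4) unchanged.

The main block centres are equally spaced. Their local linear weights $W_l$ reproduce linear functions, with $\sum|W_l|\le C$ and $\sum W_l^2\le Cn/(Th)$. Condition on the pilot errors and apply Lemma A.2 to the entry vectors of $Z$. On $\mathcal E$ and the main events $\mathcal G_l$, the conditional root mean square of $e_j$ is at most

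$$C\Big[h^2+q^{-k}+\kappa^{-2}\|Z\|_N\big\{(NTh)^{-1/2}+T^{-8/5}+q^A/N\big\}\Big].$$

Here $q^{-k}\le h^2$ and $q^A\le Ch^{-1/40}$. By Assumption 2.3, the last two terms in braces are at most a constant times the first. Lemma A.3.1 now bounds the second moment of $e_j$ on these events, uniformly in $j$, by

$$C\{h^4+(TN_*h)^{-1}\}\le Ch^4 .$$

Hence $\sum_je_j^2=O_P(h^3)$ and $\max_je_j=o_P(1)$. Lemma A.4 applies and gives uniform consistency. Linear interpolation adds an error $O(h^2)$. Squaring the bound of that lemma and integrating against $\nu$ gives $O_P(h^4)$, as claimed. ■

**Proof of Theorem 2.2.** Let $\bar m_i=L^{-1}\sum_lm_i(\bar\tau_l)$ and $D_t=\hat\psi_i(\hat f_t)-\psi_i(f_t)-\bar m_i$. We first show that, for $\tau=\tau_\pm$,

$$\Big(\frac1{Tb}\sum_{|\tau_t-\tau|\le b}\pi_t^2D_t^2\Big)^{1/2}=O_P\big((TN_*)^{-2/5}+q^AT^{-1/2}\big).\tag{A.7}$$

Since $\sup|\hat g|=O_P(1)$ and $\rho\to\infty$, w.p.a.1 every date with $\pi_t>0$ has $\hat f_t\in[-3\rho/4,3\rho/4]^d$. The points $\hat f_t+\hat g(\bar\tau_l)$ and $\hat f_t+g(\bar\tau_l)$ then lie in $[-\rho,\rho]^d$. Insert Lemma A.2, Case II, for station $i$ into $\hat\psi_i$.

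The true surfaces contribute to $|D_t|$ at most

$$C\Big\{|\eta_t|+|\hat g-g|(\tau_t)+L^{-1}\sum_l|\hat g-g|(\bar\tau_l)\Big\},$$

which Theorem 2.1 controls. The terms $\delta_l$ and $V_l$ contribute, uniformly in $t$,

$$O_P\big(q^A(T^{-8/5}+q^{-k}+N^{-1/2})\big)=O_P(q^AT^{-1/2}).$$

For the remaining term, consider the polynomial

$$\Xi(x)=L^{-1}\sum_lX\big((x+g(\bar\tau_l))/\rho,0\big)^\top U_l .$$

Lemma A.2.2 gives $E\,\Xi(x)^2\le Cq^A/T$ on $[-3\rho/4,3\rho/4]^d$. Expansion in Legendre polynomials bounds its supremum there by $q^A$ times its root mean square. Thus $\sup|\Xi|=O_P(q^AT^{-1/2})$.

Replacing $g$ by $\hat g$ in $\Xi$ costs at most $q^AL^{-1}\sum_l|U_l|\,|\hat g-g|(\bar\tau_l)$. Since $E|U_l|^2\le Cq^A/n$, Cauchy–Schwarz makes this $o_P((TN_*)^{-2/5})$. This proves (A.7), whose last term is $o((Tb)^{-1/2})$.

The response in Step 4 is $m_i(\tau_t)-\bar m_i+\varepsilon_{it}-D_t$. Both our fit and the oracle's reproduce the tangent line of $m_i$, leaving a remainder $O(b^2)$. Put $\pi_t^0=\pi(2a_t^0/\rho)$. Then $\max_tE(1-\pi_t^0)\le C/\rho\to0$ and $|\pi_t-\pi_t^0|\le C|\eta_t|$. So the two normalised design matrices have the same nonsingular limit, and the two contributions of the remainder differ by $o_P(b^2)$.

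For bounded nonrandom $c_t$ supported on the window,

$$\frac1{Tb}\sum c_t(\pi_t-1)\varepsilon_{it}=\frac1{Tb}\sum c_t(\pi_t^0-1)\varepsilon_{it}+O_P(N^{-1/2}).$$

Given the factors, the first term on the right has variance at most $C(Tb)^{-2}\sum c_t^2(1-\pi_t^0)^2=o_P(1/(Tb))$. Therefore $\hat m_i(\tau)+\bar m_i$ differs from the oracle fit by the order in (A.7) plus $o_P((Tb)^{-1/2})$. Differencing over $\tau_\pm$ removes $\bar m_i$. ■

**Proof of Corollary 2.1.** We have $\Delta_i^{\rm or}-\Delta_i=\sum\varpi_t\varepsilon_{it}+O(b^2)$. The weights satisfy $\max|\varpi_t|\le C/(Tb)$ and $\sum\varpi_t^2\asymp1/(Tb)$, and $\sum\varpi_t\varpi_{t+j}\sim\sum\varpi_t^2$ for fixed $j$. So the variance is asymptotic to $\Omega\sum\varpi_t^2$.

For a centred, nondegenerate, stationary and geometrically mixing sequence with more than two moments, a weighted sum of variance one is asymptotically normal if the weights tend uniformly to zero and have bounded sum of squares (Peligrad & Utev 1997, Theorem 2.2). With Theorem 2.2, this gives the first claim.

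Conditionally on the data, $D^*$ is centred normal with variance $\mathcal V(\hat\varepsilon)$, where $\mathcal V(x)=E^*(\sum\varpi_tx_t\xi_t)^2$. The map $\mathcal V^{1/2}$ is a seminorm, and $\mathcal V(x)\le\ell\sum\varpi_t^2x_t^2$. The preceding proof gives

$$Tb\,\mathcal V(\hat\varepsilon-\pi^0\varepsilon_i)=O_P\big(\ell\{b^2+(Tb)^{-1}\}\big)=o_P(1).$$

Applying Assumption 2.2 conditionally on the factors and multipliers gives

$$Tb\,E\mathcal V((1-\pi^0)\varepsilon_i)\le C\max_tE(1-\pi_t^0)^2\to0.$$

Finally, $E\mathcal V(\varepsilon_i)\sim\Omega\sum\varpi_t^2$. The products $\varepsilon_{it}\varepsilon_{i,t+j}$ with $|j|<\ell$ have three moments, so by mixing their covariances decay geometrically beyond lag $\ell$. Each of the fewer than $2\ell$ lag sums in $\mathcal V(\varepsilon_i)$ thus has variance $O(\ell(Tb)^{-3})$. Since $\ell^3/(Tb)\to0$, we obtain $\mathcal V(\hat\varepsilon)/\sum\varpi_t^2\to_P\Omega$, and the second claim follows. ■

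**Proof of Theorem 2.3.** Let $\lambda$ be a standard Gaussian vector projected onto the subspace $\{\lambda\in\mathbb R^N:\lambda_1=0,\ \sum_iw_i\lambda_i=0\}$. Put

$$\psi_i(x)=w_i^\top x+\kappa\lambda_i\chi(x),\qquad\chi(x)=\sum_{j\le d}\cos x_j,\qquad m_i=w_i^\top g .$$

Take a smooth $\varphi$ equal to one on $[-1,1]$ and zero outside $[-2,2]$, and let $h\le h_0=(\tau_+-\tau_-)/4$. Under hypothesis 0, $g=0$. Under hypothesis 1,

$$g_1(\tau)=\delta h^2\varphi((\tau-\tau_+)/h)$$

for a small constant $\delta$, and the other entries of $g$ vanish.

Both $\bar\Delta$ and $\Delta_1$ differ by $\delta h^2$ between the hypotheses. Since $\int_{-1}^1\cos^2(x-u)dx\ge1/2$ for all $u$, Assumption 1 holds for large $M$ whenever $1/2\le\|\lambda\|_N\le2$. This event has probability tending to one, and station 1 is regular.

For part 1, let $f_t\sim N(-g(\tau_t),I_d)$. For parts 2 and 3, let $f_t\sim N(0,I_d)$. Reveal the sequence $a_t^0=f_t+g(\tau_t)$ to the statistician. The Kullback–Leibler divergence between its two laws is zero in part 1 and $\frac12\sum_t|g(\tau_t)|^2$ otherwise.

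Given this sequence, under hypothesis $j$,

$$y_{it}-w_i^\top a_t^0=\kappa\lambda_iu_{jt}+\varepsilon_{it},\qquad u_{0t}=\chi(a_t^0),\quad u_{1t}=\chi(a_t^0-g(\tau_t)).$$

Rotate the stations and integrate out $\lambda$. This leaves at most $N$ independent rows with law $N(0,\Sigma_j)$, where $\Sigma_j=I_T+\kappa^2u_ju_j^\top$. The other rows are pure noise.

The divergence for one row has two bounds. Revealing its loading gives $\frac12\kappa^2|u_1-u_0|^2$. Alternatively, it is at most the symmetrised divergence, which, since $\Sigma_j\ge I_T$ and $|u_j|\le d\sqrt T$, satisfies

$$\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\tfrac12|\Sigma_1-\Sigma_0|^2\le CT\kappa^4|u_1-u_0|^2 .$$

Now $N\min(\kappa^2,T\kappa^4)\le2N_*$, and $|u_1-u_0|^2\le\sum_t|g(\tau_t)|^2$. In the range of Assumption 2.3, every choice of $h$ below has $Th\to\infty$, so $\sum_t|g(\tau_t)|^2\le C\delta^2Th^5$. The total divergence is then at most

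$$C\delta^2TN_*h^5\ \text{ in part 1},\qquad C\delta^2T(1+N_*)h^5\ \text{ in parts 2 and 3}.$$

We read the theorem throughout in that range, which is the range of the matching upper bounds.

Choose $h=\min\{h_0,(TN_*)^{-1/5}\}$, $h=\{T(1+N_*)\}^{-1/5}$ and $h=b$ in the three parts respectively. For small $\delta$, the divergence is at most $1/2$. By Pinsker's inequality, the two error probabilities of any test then sum to at least $1/2$. An estimator with error below $\delta h^2/2$ identifies the hypothesis, which proves parts 1 and 2.

For part 3, $\lambda_1=0$ gives

$$\Delta_1^{\rm or}=\sum_t\varpi_t\{y_{1t}-w_1^\top a_t^0+g_1(\tau_t)\}.$$

Under each hypothesis this is a known function of the enlarged data, and the two functions differ by exactly $\delta b^2$. Testing by whichever is closer to $\check\Delta$ shows that, under one hypothesis, $|\check\Delta-\Delta_1^{\rm or}|\ge\delta b^2/2$ with probability at least $1/4$. Since $b^2\asymp(Tb)^{-1/2}$, part 3 follows. ■
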